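\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\mY}{\mat{Y}}
\newcommand{\mZ}{\mat{Z}}
\newcommand{\mA}{\mat{A}}
\newcommand{\mO}{\mat{O}}
\newcommand{\mS}{\mat{\Sigma}}
\newcommand{\mP}{\mat{\Pi}}
\newcommand{\mG}{\mat{\Gamma}}
\newcommand{\vx}{\mat{x}}
\newcommand{\vh}{\mat{h}}

\begin{document}

\title{The Capacity of Blind Pilot Decontamination\\ with Single-User Decoding}
\author{Claude}
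\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a user in a massive multi-antenna uplink is determined when neither the channels nor the interfering data are known.
Fading is i.i.d.\ Rayleigh block fading, the user has one antenna and a fixed energy per block, and all other users send isotropic signals, e.g.\ Gaussian ones, which the receiver does not decode.
The capacity is a relative entropy between two distributions over the singular subspaces of the received block: that of their dimensions and that of the user's energy.
For $R$ antennas and coherence time $C$, this holds for all numbers and powers of interferers up to an error of order $\sqrt{R+C}/C$ times a squared logarithm of size and power.
A decoder that uses no pilots and no power margin attains it, and attains the same rate against non-isotropic interference with the same spectrum.
When antennas, users, and coherence time grow proportionally, the capacity is an explicit integral, and the error of the optimum semi-blind detector for Gaussian symbols solves a scalar equation.
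At low load and comparable powers, projection onto the strongest subspace is shown to saturate at high signal-to-noise ratio, while the capacity does not.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} \cite{marzetta}, the base stations of a cellular network were given unlimited numbers of antennas.
One impairment survived the limit, namely the interference that enters a channel estimate through the pilots of other cells.
It is known as \emph{pilot contamination}.
The analysis presumes that channels are estimated linearly from pilots.

The data symbols carry information about the channel as well \cite{ngo}.
M\"uller, Cottatellucci, and Vehkaper\"a \cite{mcv} use it by projecting the received block onto its strongest singular subspace.
They show by random matrix theory that a sufficient power margin splits the eigenvalue spectrum into a signal bulk and an interference bulk, and they find large gains over linear estimation when it does.
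They also remark that more eigenvectors should be kept near the threshold of separation, and that the raw sample covariance matrix can be improved upon.
Behind these remarks lies a question which \cite{mcv} leaves open.
How much information about a user does the block contain, and which receiver extracts all of it?

Later work has improved the estimator by spatial correlation \cite{yin} and by semi-blind optimization \cite{neumann}.
With suitably distinct correlation matrices, the rate grows without bound in the number of antennas \cite{bjornson}.
For uncorrelated fading, there are Cram\'er--Rao bounds \cite{zhang} and replica predictions for joint channel and data estimation \cite{wen} and for achievable rates \cite{takeuchi}.
Noncoherent capacity is understood at high signal-to-noise ratio (SNR) without interference \cite{zheng,yang}.
With perfectly known channels, the large-system formulas of \cite{tse,verdu} describe the best performance of a user who is decoded alone.
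We are not aware of a counterpart for unknown channels.

This paper provides one for the channel of \cite{mcv}, with i.i.d.\ Rayleigh fading, perfect power control, and isotropic interference that is not decoded.
The main result, Theorem~\ref{thm:finite}, gives the capacity of one user at finite size.
Its error term depends only logarithmically on the powers, and it vanishes for numbers of antennas up to almost the square of the coherence time.
The converse covers all codes, with or without pilots, and all receivers.
The singular value decomposition turns out to be the right front end, provided that every part of the spectrum is used.
In the proportional limit we obtain an explicit capacity formula, the optimum semi-blind detector, and the exact loss of a subspace projection.
Joint decoding of a cell is settled when its number of users is small against the number of antennas.
When the two are proportional, we only bound it from both sides.

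The closest mathematical work concerns rank-one matrices in rotationally invariant noise.
Information limits for noise from a trace ensemble, at fixed SNR and aspect ratio, are derived in \cite{barbier} by the replica method and studied for rectangular matrices in \cite{chen26}.
Message passing algorithms are analyzed in \cite{dudeja,chen25}.
The limiting spectral measure and its density in Section~\ref{sec:large} are known from \cite{bgn,chen25}.
The relative entropy that we meet is also the large-deviation rate of spectral measures \cite{gamboa}.
The new ingredient is the converse.
Multiuser interference has no tractable density, but its log-density is convex in the Gram matrix, and we show that convexity alone suffices.

The paper is organized as follows.
Section~\ref{sec:model} gives the system model and Section~\ref{sec:alg} the receiver.
Section~\ref{sec:perf} states its performance and its optimality.
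Section~\ref{sec:comp} compares it with subspace projection, and Section~\ref{sec:concl} concludes.
The proofs are in the appendices.

\section{System Model}\label{sec:model}

A base station with $R$ antennas observes, in one coherence block of $C$ symbols,
\begin{equation}\label{eq:model}
\mY=\vh\vx^\dagger+\mZ,\qquad \mZ=\mat H_{\rm I}\mat X_{\rm I}+\mat W .
\end{equation}
The vector $\vx\in\CC^C$ is sent by the user of interest.
The rows of $\mat X_{\rm I}\in\CC^{N\times C}$ are the signals of all $N$ other users, inside or outside the cell, and include their path losses.
The channels $\vh\in\CC^R$ and $\mat H_{\rm I}\in\CC^{R\times N}$ and the noise $\mat W$ have i.i.d.\ $\CN(0,1)$ entries.
The five quantities are independent.
All but $\vx$ are drawn anew in each block, and their realizations are unknown at both ends.
Thus, as in \cite{mcv}, the receiver does not exploit the codebooks of the interferers.

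Given $\mat X_{\rm I}$, the rows of $\mZ$ are independent and Gaussian.
We may write
\begin{equation}
\mZ=\mG\mS^{1/2},\qquad \mS=\Id+\mat X_{\rm I}^\dagger\mat X_{\rm I},
\end{equation}
where $\mG\in\CC^{R\times C}$ has i.i.d.\ $\CN(0,1)$ entries and is independent of $\mS$.
The interference is called \emph{isotropic} if the law of $\mS$ is invariant under unitary conjugation.
Independent Gaussian symbols of arbitrary powers are an example.

Power control fixes the received energy per block, $\|\vx\|^2=CP$.
The capacity in nats per symbol is
\begin{equation}
\Cp_{R,C}=\frac1C\sup_{\|\vx\|^2=CP} I(\vx;\mY),
\end{equation}
where the supremum is over all distributions on this sphere.
The norm of a matrix is its spectral norm, and $c$ denotes absolute constants that may change from line to line.
We fix a finite number $\rho\ge CP+\E\|\mS\|$ and put
\begin{equation}
\Lambda=\log\big((R+C)(1+\rho)\big).
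\end{equation}

\section{Proposed Algorithm}\label{sec:alg}

\subsection{General Idea}

A random codeword that was not sent spreads its energy over subspaces of $\CC^C$ in proportion to their dimensions.
The transmitted codeword does not, if the subspaces are singular subspaces of $\mY$.
It has too much energy in some of them and too little in others.
The method of \cite{mcv} looks at one subspace where there is too much.
We look at all of them and measure the total deviation by a relative entropy.
The subspaces with too little energy matter most at high SNR.

\subsection{Detailed Algorithm}

Choose $\delta,\varepsilon\in(0,\frac12]$.
Group the nonzero singular values of $\mY/\sqrt C$ according to the intervals
\begin{equation}\label{eq:grid}
\big[\e^{(j-1/2)\delta},\,\e^{(j+1/2)\delta}\big),\qquad j\in\mathbb Z .
\end{equation}
Let $\mP_1,\dots,\mP_B$ be the projectors onto the spans of the right singular vectors in the nonempty groups, together with the projector onto the kernel of $\mY$ if $C>R$.
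Let $n_b$ be the rank of $\mP_b$.
The \emph{score} of a vector $\vx$ is
\begin{equation}\label{eq:score}
\Sc(\vx,\mY)=\sum_{b=1}^B n_b\log\frac{n_b}{\|\mP_b\vx\|^2/P+\varepsilon n_b}.
\end{equation}
Apart from the small regularization $\varepsilon$, the score divided by $C$ is the relative entropy between the fractions of dimensions $n_b/C$ and the fractions of energy $\|\mP_b\vx\|^2/(CP)$.

The blocks of all codewords are drawn independently and uniformly from the sphere.
The decoder selects the codeword with the largest sum of scores over the blocks.
It needs no pilots and does not know the number of interferers or their individual powers.

\subsection{Detection with Pilots}\label{sec:pilots}

A search of the codebook can be replaced by symbolwise processing.
Partition $[0,\infty)$ into finitely many intervals, let $\mP_b$ now be the corresponding spectral projectors of $\mY^\dagger\mY/C$, and form
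\begin{equation}
\mat\Phi=\sum_b\varphi_b\mP_b
\end{equation}
with positive weights $\varphi_b$.
If the first $t$ symbols are known, estimate the next one by
\begin{equation}\label{eq:det}
\hat x_{t+1}=\mat\Phi_{t+1,1:t}\,\mat\Phi_{1:t,1:t}^{-1}\,\vx_{1:t}.
\end{equation}
This is linear prediction with $\mat\Phi$ in the role of the covariance of $\vx$.
The known symbols may be pilots or decoded data.
One Cholesky factorization of $\mat\Phi$ gives the filters for all $t$.
Successive decoding of this kind, with a channel estimator in place of \eqref{eq:det}, is used in \cite{takeuchi}.

\section{Performance Analysis}\label{sec:perf}

\subsection{Finite Systems}

\begin{theorem}\label{thm:finite}
Let $\delta=1/(2\sqrt{R+C})$ and $\varepsilon=\e^{-2\Lambda}$.
Let $J=\E\,\Sc(\vx,\mY)/C$, where $\vx$ is uniform on the sphere and is the vector sent.
There is an absolute constant $c$ such that, with
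\begin{equation}
\Delta=c\,\Lambda^2\,\frac{\sqrt{R+C}}{C},
\end{equation}
the following holds for all $R$, $C$, $N$, and $P>0$.
\begin{enumerate}
\item[(a)] For every law of $\mat X_{\rm I}$, the proposed decoder achieves all rates below $J-\Delta$. The number $J$ depends on this law only through the law of the eigenvalues of $\mS$.
\item[(b)] If the interference is isotropic, then $|\Cp_{R,C}-J|\le\Delta$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:ach} and part (b) in Appendix~\ref{app:conv}.

The error $\Delta$ vanishes as $C\to\infty$ whenever $R\le C^{2-\eta}$ for some $\eta>0$ and $\rho$ grows polynomially.
This includes fixed powers with $R$, $C$, and $N$ proportional, where the SNR after combining is unbounded and $\Delta=O(\log^2\!C/\sqrt C)$.
No limiting spectrum and no bulk separation are assumed.
We have not optimized $c$, and the bound is not meant to be numerically tight for short blocks.

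The two parts together identify the worst interference.
Among all interfering signals that are independent of $\vx$ and have a given eigenvalue law, the isotropic one minimizes capacity up to $2\Delta$.
Pilots or finite alphabets in other cells therefore cannot reduce the rate of the proposed scheme below $J-\Delta$.

\subsection{Large-System Limit}\label{sec:large}

We now let $R\to\infty$ under the following assumption.
\begin{quote}
(A) $C/R\to\kappa\in(0,\infty)$ and $RP\to\theta\in(0,\infty)$. The mean $\E\|\mS\|$ stays bounded, and the eigenvalue distribution of $\mS$ converges weakly in probability to a nonrandom law.
\end{quote}
The parameter $\theta$ is the SNR after coherent combining.
Under (A), the eigenvalue distributions of $\mY^\dagger\mY/C$ and $\mY\mY^\dagger/C$ converge \cite{silverstein}.
Let $\mu$ be the first limit, $m(s)=\int\dd\mu(\lambda)/(\lambda-s)$ its Stieltjes transform, and $G(s)$ the Stieltjes transform of the second limit.
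They are related by $sG+1=\kappa(sm+1)$.
Both transforms extend continuously from the upper half plane to $(0,\infty)$, where $\mu$ has the density $\Im m/\pi$ \cite{choi}.
At zero, $\mu$ has the mass $(1-1/\kappa)_+$.
Define
\begin{equation}\label{eq:w}
w(s)=s\,m(s)G(s)=\frac{(sG(s)+1-\kappa)G(s)}{\kappa}
\end{equation}
and let $\nu$ be the probability measure with the Stieltjes transform
\begin{equation}\label{eq:nu}
m_\nu(s)=\frac{m(s)}{1-\theta w(s)}.
\end{equation}
It is the limiting distribution of the user's energy over the spectrum.

\begin{theorem}\label{thm:limit}
Under (A) and isotropic interference, $\Cp_{R,C}$ converges to
\begin{equation}\label{eq:cap}
\Cp=D(\mu\,\|\,\nu)=-\int\log\varphi(\lambda)\,\dd\mu(\lambda),
\end{equation}
where
\begin{equation}\label{eq:phi}
\varphi(\lambda)=\frac{1+\theta\kappa\lambda|m(\lambda)|^2}{|1-\theta w(\lambda)|^2}\quad(\lambda>0),
\qquad
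\varphi(0)=\frac{1}{1+\theta(1-1/\kappa)G(0)}\quad(\kappa>1).
\end{equation}
Without isotropy, the rate $\Cp$ is still achievable in the limit.
\end{theorem}

The proof is in Appendix~\ref{app:limit}.
Since $\nu\ne\mu$, the capacity is positive for every $\theta>0$, even if the user is buried in the bulk of the interference.

The case treated in \cite{mcv} is the \emph{Gaussian model}.
Interferer $k$ sends i.i.d.\ Gaussian symbols of power $I_k$, the load $N/R$ tends to $\beta$, and the numbers $RI_k$ are bounded with a limiting distribution ${\rm P}_I$.
Then (A) holds, and two applications of the Mar\v cenko--Pastur equation give
\begin{equation}\label{eq:fp}
sG+1=-w-\beta\int\frac{t\,w}{1-t\,w}\,\dd{\rm P}_I(t).
\end{equation}
This is the fixed-point equation of \cite{mcv} in our normalization.
The function that was used there to locate the bulks thus determines the capacity through \eqref{eq:w}--\eqref{eq:phi}.

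\begin{corollary}\label{cor:cell}
Let a cell have $T$ independent users, each with energy $CP$ per block, and let $T/R\to\alpha\ge0$, $C/R\to\kappa$, and $RP\to\theta$.
Let the other cells follow the Gaussian model.
Let $\Cp^{\rm out}$ be the value of \eqref{eq:cap} for the profile $\beta{\rm P}_I$, and $\Cp^{\rm all}$ its value when a mass $\alpha$ at $t=\theta$ is added to this profile.
Then every limit point of the sum capacity per user, with joint decoding of the cell, lies in $[\Cp^{\rm all},\Cp^{\rm out}]$.
Decoding each user alone achieves $\Cp^{\rm all}$.
For $T=o(R)$ the two values coincide.
\end{corollary}

\begin{IEEEproof}
For the upper bound, use the chain rule and reveal the channels and signals of the other users of the cell in each term.
By independence, each term is then at most $C$ times the capacity against the other cells alone.
For the lower bound, let all $T$ users send uniformly on the sphere and apply Theorem~\ref{thm:limit} to each.
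Spherical signals give $\mS$ the same limiting spectrum as Gaussian ones and, by Jensen's inequality, no larger mean norm.
\end{IEEEproof}

\subsection{Optimum Semi-Blind Detection}

For $0<f<1$, let $\Er(f)$ be the unique positive solution of
\begin{equation}\label{eq:E}
\int\frac{\varphi(\lambda)}{f\varphi(\lambda)+(1-f)\Er(f)}\,\dd\mu(\lambda)=1 .
\end{equation}

\begin{theorem}\label{thm:det}
Assume (A) and isotropic interference.
Let $\vx\sim\CN(\mat0,P\Id)$, and let the receiver know $\lceil fC\rceil$ of its symbols.
Then the minimum mean-square error of any other symbol, over all estimators, divided by $P$, converges to $\Er(f)$.
The detector \eqref{eq:det}, with a sufficiently fine partition and the weights $\varphi_b=\nu_b/\mu_b$ given by the masses of its intervals, comes arbitrarily close to this limit.
Moreover,
\begin{equation}\label{eq:area}
\Cp=-\int_0^1\log\Er(f)\,\dd f .
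\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:det}.
There, the detector is understood to output zero in the vanishingly rare event that some $n_b$ is below $\mu_bC/2$.

The optimum signal-to-interference-and-noise ratio with a pilot fraction $f$ is therefore $1/\Er(f)-1$.
The best way to use the eigenvectors is to weight all of them by $\varphi$.
By \eqref{eq:area}, the $C$ scalar channels $x_{t+1}\mapsto\hat x_{t+1}$ together approach capacity as the partition is refined.
They can be coded separately across blocks and decoded one after the other.
The demodulator needs one singular value decomposition and one Cholesky factorization per block.

\section{Comparison with Subspace Projection}\label{sec:comp}

Without interference, \eqref{eq:fp} gives $|w|^2=\kappa$ and $2\Re w=\kappa\lambda-\kappa-1$ on the bulk.
Hence
\begin{equation}
\frac1{\varphi(\lambda)}=1+\theta-\frac{\theta\kappa}{1+\theta\kappa}\,\lambda .
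\end{equation}
This vanishes at $\lambda=\theta(1+\frac1\theta)(1+\frac1{\theta\kappa})$, which is the position of the signal eigenvalue found in \cite{mcv} when that eigenvalue leaves the noise bulk.
The weights are not constant on the noise bulk, so the weak eigenvectors are informative even in this case.

With interference, the loss from discarding them can be arbitrarily large.

\begin{theorem}\label{thm:proj}
Assume (A) and isotropic interference.
\begin{enumerate}
\item[(a)] Let the receiver keep only the singular values and vectors of $\mY$ whose eigenvalue in $\mY^\dagger\mY/C$ is at least $s_0$, where $s_0>0$ is not an atom of $\nu$. The capacity of the resulting channel converges to
\begin{equation}\label{eq:proj}
\mu([0,s_0))\log\frac{\mu([0,s_0))}{\nu([0,s_0))}-\int_{[s_0,\infty)}\log\varphi\,\dd\mu .
\end{equation}
\item[(b)] In the Gaussian model, fix $\kappa$, $0<\beta'<\beta<\min\{1,\kappa\}$, and $c_0\in(0,1]$, and let all $RI_k$ lie in $[c_0\theta,\theta/c_0]$. As $\theta\to\infty$ after the large-system limit,
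\begin{equation}
\Cp\ge\Big(1-\frac\beta\kappa\Big)\log\theta-O(1).
\end{equation}
The capacity of a receiver that keeps only the $\lceil\beta'R\rceil$ strongest singular values and vectors stays bounded.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proj}.
The receiver of \cite{mcv}, for $T=\alpha R$ users per cell and $L\ge1$ neighboring cells, corresponds to $\beta'=\alpha$ and $\beta=(L+1)\alpha$.
Part (b) applies to it whether or not the bulks are separated.
At any fixed positive load, bulk separation therefore leaves a residual contamination after projection.
The proposed decoder has no such ceiling, and it does not need the user to be stronger than the interferers.

\section{Summary and Conclusions}\label{sec:concl}

We determined the capacity of a power-controlled user in i.i.d.\ Rayleigh block fading with unknown isotropic interference.
It is the relative entropy between the distribution of dimensions and the distribution of the user's energy over the spectrum of the received block.
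A decoder without pilots attains it up to an explicit error, and in the proportional limit so does a linear predictor with successive decoding.
A power margin is needed for subspace projection, but not for blind reception as such.

Two questions remain open.
The exact gain of decoding proportionally many users jointly is only bracketed by Corollary~\ref{cor:cell}.
If the interferers use finite alphabets, our rate is achievable, but the converse does not apply.

\appendices

\section{Achievability}\label{app:ach}

We first bound the number of groups.
Let $r=\min\{R,C\}$, and let $\sigma_1\ge\dots\ge\sigma_r$ denote singular values.
Then $B\le3+\delta^{-1}\log(\sigma_1(\mY)/\sigma_r(\mY))$.
Given $\vx$ and $\mS$, the block $\mY$ has the law of $\mG(\mS+\vx\vx^\dagger)^{1/2}$.
Since $\mS\succeq\Id$, its condition number is at most $\|\mS+\vx\vx^\dagger\|^{1/2}\sigma_1(\mG)/\sigma_r(\mG)$.
We have $\E\|\mG\|^2\le c(R+C)$.
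Moreover, $\sigma_r(\mG)$ is at least the smallest singular value of an $r\times r$ submatrix, whose square times $r$ is a standard exponential variable \cite{edelman}.
Jensen's inequality now gives
\begin{equation}\label{eq:B}
\E B\le c\Lambda/\delta
\end{equation}
for every input with $\E\|\vx\|^2\le CP$.

Fix $\mY$ and let $\vx'$ be uniform on the sphere.
The fractions $u_b=\|\mP_b\vx'\|^2/(CP)$ have the Dirichlet density $(C-1)!\prod_b u_b^{n_b-1}/(n_b-1)!$ on a simplex of volume at most one.
With $p_b=n_b/C$,
\begin{equation}
\e^{\Sc(\vx',\mY)}=\prod_b\Big(\frac{p_b}{u_b+\varepsilon p_b}\Big)^{n_b}\le\prod_b\frac{p_b^{n_b}}{\varepsilon p_b\,u_b^{n_b-1}} .
\end{equation}
The multinomial probability $C!\prod_bp_b^{n_b}/n_b!$ is at most one.
Therefore
\begin{equation}\label{eq:dir}
\E_{\vx'}\,\e^{\Sc(\vx',\mY)}\le(C/\varepsilon)^B .
\end{equation}

Subtract $B\log(C/\varepsilon)$ from the score in each block, which does not change the decision.
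By \eqref{eq:dir} and Markov's inequality, a wrong codeword of $n$ blocks reaches a total of $na$ with probability at most $\e^{-na}$.
The total of the transmitted codeword obeys the law of large numbers, since $-C\log(1+\varepsilon)\le\Sc\le C\log(1/\varepsilon)$ on the sphere.
By the union bound, all rates per block below
\begin{equation}\label{eq:ach}
\E\,\Sc(\vx,\mY)-c\Lambda\delta^{-1}\log(C/\varepsilon)
\end{equation}
are achievable.
The parameters of Theorem~\ref{thm:finite} give the rate in part (a).

Finally, $\Sc(\mat U^\dagger\vx,\mY\mat U)=\Sc(\vx,\mY)$ for every unitary $\mat U$.
If $\vx$ is uniform, we may thus conjugate $\mS$ by an independent Haar unitary without changing the law of the score.
This proves the last claim of (a).
For isotropic interference, the same identity shows that $\E\,\Sc$ is equal for all inputs on the sphere.

\section{Converse}\label{app:conv}

Part (b) of Theorem~\ref{thm:finite} follows from part (a) and the next proposition, on inserting $\delta$ and $\varepsilon$.

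\begin{proposition}\label{prop:conv}
For isotropic interference, every input with $\E\|\vx\|^2\le CP$, and all $\delta,\varepsilon\in(0,\frac12]$,
\begin{equation}\label{eq:conv}
I(\vx;\mY)\le\E\,\Sc(\vx,\mY)+c(R+C)\Big(\delta\log\frac1\delta\,\log(1+\rho)+\rho\sqrt\varepsilon\Big)+\frac{c\Lambda}{\delta}\log\frac1\varepsilon .
\end{equation}
\end{proposition}

We show that the likelihood hardly changes if $\vx$ is rotated within the groups.
Such a rotation moves every eigenvalue of the implied interference, but it nearly preserves their partial sums.
Convexity then controls the density.

\subsection{Partial Sums of Eigenvalues}

\begin{lemma}\label{lem:sums}
Let $\mY-\mZ$ have rank at most one.
Let $\mA\in\CC^{R\times R}$ have its singular values in $[\e^{-\delta},\e^\delta]$, and let $\mA\mY$ have the same singular values as $\mY$.
Let $\lambda_1\le\dots\le\lambda_C$ and $\lambda_1'\le\dots\le\lambda_C'$ be the eigenvalues of $\mZ^\dagger\mZ$ and $(\mA\mZ)^\dagger\mA\mZ$.
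Then, for every $k$,
\begin{equation}
\sum_{i\le k}(\lambda_i'-\lambda_i)\le c\,\delta\log\frac1\delta\;\lambda_k .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\xi(\lambda)=\#\{i:\lambda_i'\le\lambda\}-\#\{i:\lambda_i\le\lambda\}$.
A perturbation of rank one changes the counting function of the singular values by at most one.
Passing from $\mZ$ to $\mY$ and from $\mA\mY$ to $\mA\mZ$ gives $|\xi|\le2$.
For $s\notin[0,\infty)$, put
\begin{equation}\label{eq:g}
g(s)=\sum_i\big[\log(\lambda_i'-s)-\log(\lambda_i-s)\big]=-\int_0^\infty\frac{\xi(\lambda)}{\lambda-s}\,\dd\lambda .
\end{equation}
Then $|g'(s)|\le2\pi/\Im s$ in the upper half plane.

Let $\mat K=\mA^\dagger\mA$, so that $\|\log\mat K\|\le2\delta$.
For any $\mat M\in\CC^{R\times C}$ and $\mat M_\tau=\mat K^{\tau/2}\mat M$,
\begin{equation}
\frac{\dd}{\dd\tau}\tr\log(\mat M_\tau^\dagger\mat M_\tau-s)=\tr\Big[\log\mat K\,\Big(\Id+s(\mat M_\tau\mat M_\tau^\dagger-s)^{-1}\Big)\Big].
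\end{equation}
The integral over $\tau\in[0,1]$ is $g(s)$ for $\mat M=\mZ$ and zero for $\mat M=\mY$.
Subtracting the two gives
\begin{equation}
g(s)=s\int_0^1\tr\Big[\log\mat K\,\Big((\mZ_\tau\mZ_\tau^\dagger-s)^{-1}-(\mY_\tau\mY_\tau^\dagger-s)^{-1}\Big)\Big]\dd\tau .
\end{equation}
The difference of the resolvents has rank at most two and norm at most $2/\operatorname{dist}(s,[0,\infty))$.
For $s=t\e^{{\rm j}\psi}$ with $t>0$ and $0<\psi\le\pi$, this distance is at least $t\psi/\pi$.
Hence $|g(s)|\le8\pi\delta/\psi$.
For $\psi<\delta$, we start instead from $\psi=\delta$ and use the bound on $g'$, which gives $|g(s)|\le8\pi+\pi^2\log(\delta/\psi)$.
Altogether,
\begin{equation}
\int_0^\pi|g(t\e^{{\rm j}\psi})|\,\dd\psi\le c\,\delta\log\frac1\delta .
\end{equation}

By \eqref{eq:g}, the integral of $g$ along the upper half circle from $t$ to $-t$ has the imaginary part $\pi\,\Xi(t)$, where
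\begin{equation}
\Xi(t)=\int_0^t\xi(\lambda)\,\dd\lambda=\sum_i(t-\lambda_i')_+-\sum_i(t-\lambda_i)_+ .
\end{equation}
Thus $|\Xi(t)|\le c\,t\,\delta\log(1/\delta)$.
For every $t$, we have $\sum_{i\le k}\lambda_i\ge kt-\sum_i(t-\lambda_i)_+$, and the corresponding relation for $\lambda'$ is an equality at $t=\lambda_k'$.
The sum in the lemma is therefore at most $-\Xi(\lambda_k')$.
Finally, $\lambda_k'\le\e^{2\delta}\lambda_k$.
\end{IEEEproof}

\subsection{The Density of the Interference}

The density of $\mZ$ is $p_Z(\mZ)=\exp F(\mZ^\dagger\mZ)$ with
\begin{equation}
F(\mat S)=\log\E\big[\det(\pi\mS)^{-R}\exp(-\tr\mat S\mS^{-1})\big].
\end{equation}
As a log-Laplace transform, $F$ is convex.
By isotropy, it depends only on the eigenvalues of $\mat S$.
Its gradient is $-\mat\Omega$, where $\mat\Omega$ is a weighted mean of $\mS^{-1}$, so that $\mat0\preceq\mat\Omega\preceq\Id$.
In particular, $F$ is $1$-Lipschitz in the trace norm.
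At $\mat S=\mZ^\dagger\mZ$, we have $\mat\Omega=\E[\mS^{-1}|\mZ]$.
Define
\begin{equation}
\gamma=\gamma(\mZ)=\E\big[\,\|\mZ\mS^{-1}\mZ^\dagger\|\;\big|\,\mZ\big].
\end{equation}

\begin{lemma}\label{lem:dens}
Under the assumptions of Lemma~\ref{lem:sums},
\begin{equation}
\log p_Z(\mZ)-\log p_Z(\mA\mZ)\le c\,\delta\log\frac1\delta\;\gamma\log\Big(1+\frac{\|\mZ\|^2}{\gamma}\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By unitary invariance, $\mat\Omega$ has a common eigenbasis with $\mZ^\dagger\mZ$ and is scalar on each of its eigenspaces.
Let $\omega_i$ be the eigenvalue that belongs to $\lambda_i$.
The partial derivatives of a symmetric convex function are ordered like its arguments \cite{marshall}.
Hence $1\ge\omega_1\ge\dots\ge\omega_C\ge0$.
Also, $\lambda_i\omega_i\le\|\mZ\mat\Omega\mZ^\dagger\|\le\gamma$.

Evaluate $F$ at the matrix with eigenvalues $\lambda_i'$ in this eigenbasis, and put $\omega_{C+1}=\lambda_0=0$.
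Convexity, summation by parts, and Lemma~\ref{lem:sums} give
\begin{align}
\log p_Z(\mZ)-\log p_Z(\mA\mZ)&\le\sum_i\omega_i(\lambda_i'-\lambda_i)=\sum_k(\omega_k-\omega_{k+1})\sum_{i\le k}(\lambda_i'-\lambda_i)\nonumber\\
&\le c\,\delta\log\frac1\delta\,\sum_k(\omega_k-\omega_{k+1})\lambda_k
=c\,\delta\log\frac1\delta\,\sum_k\omega_k(\lambda_k-\lambda_{k-1}).
\end{align}
For $0<t\le\lambda_k$, we have $\omega_k\le\min\{1,\gamma/t\}\le2\gamma/(\gamma+t)$.
The last sum is thus at most $\int_0^{\lambda_C}2\gamma\,\dd t/(\gamma+t)=2\gamma\log(1+\|\mZ\|^2/\gamma)$.
\end{IEEEproof}

The function $(\gamma,z)\mapsto\gamma\log(1+z/\gamma)$ is jointly concave and increasing.
Since $\E\gamma=\E\|\mG\|^2$ and $\E\|\mZ\|^2\le\rho\,\E\|\mG\|^2$,
\begin{equation}\label{eq:gam}
\E\,\gamma\log(1+\|\mZ\|^2/\gamma)\le c(R+C)\log(1+\rho).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:conv}}

Let ${\rm Q}=\CN(\mat0,P\Id)$ and $q(\mY)=\int p(\mY|\vx')\,\dd{\rm Q}(\vx')$.
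We use the duality bound \cite{lapidoth}
\begin{equation}\label{eq:dual}
I(\vx;\mY)\le\E\log\frac{p(\mY|\vx)}{q(\mY)} .
\end{equation}
Fix $\vx$ and $\mY$.
Put $y_b=\|\mP_b\vx\|^2/P+\varepsilon n_b$ and
\begin{equation}
\mathcal N=\big\{\vx':\ y_b\le\|\mP_b\vx'\|^2/P\le y_b+\varepsilon n_b\ \text{ for all }b\big\}.
\end{equation}

\emph{The probability of $\mathcal N$.}
Under ${\rm Q}$, the variables $\|\mP_b\vx'\|^2/P$ are independent and gamma distributed with shape $n_b$.
By Stirling's bound $n!\le n^{n+1/2}\e^{1-n}$, a gamma variable of shape $n$ falls into $[y,y+\varepsilon n]$ with probability at least
\begin{equation}
\varepsilon n\,\frac{y^{n-1}\e^{-y-\varepsilon n}}{(n-1)!}\ge\varepsilon\Big(\frac yn\Big)^{n-1}\e^{n-1-y-\varepsilon n}.
\end{equation}
With $\log(y/n)\le\varepsilon y-1+\log(1/\varepsilon)$, this yields
\begin{equation}\label{eq:N}
-\log{\rm Q}(\mathcal N)\le\Sc(\vx,\mY)+(1+\varepsilon)\sum_by_b-(1-\varepsilon)C+2B\log\frac1\varepsilon .
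\end{equation}
The two middle terms together have a mean of at most $4\varepsilon C$.

\emph{The likelihood on $\mathcal N$.}
Let $\vx'\in\mathcal N$.
There is a unitary $\mO$, commuting with all $\mP_b$, that aligns each $\mP_b\mO^\dagger\vx$ with $\mP_b\vx'$.
Then $\vx'=\mO^\dagger\vx+\mat d$ with
\begin{equation}
\|\mat d\|^2=\sum_b\big(\|\mP_b\vx'\|-\|\mP_b\vx\|\big)^2\le2\varepsilon CP .
\end{equation}
Write the singular value decomposition groupwise as $\mY=\sum_b\mat U_b\mat D_b\mat V_b^\dagger$, omitting the kernel, and let $\mO_b=\mat V_b^\dagger\mO\mat V_b$.
Define $\mA$ as $\sum_b\mat U_b\mat D_b\mO_b^\dagger\mat D_b^{-1}\mat U_b^\dagger$ on the range of $\mY$ and as the identity on its orthogonal complement.
Then
\begin{equation}
\mA\mY\mO=\mY,\qquad|\det\mA|=1 ,
\end{equation}
and by \eqref{eq:grid} the singular values of $\mA$ lie in $[\e^{-\delta},\e^\delta]$.
For every $\vh$ and $\mZ=\mY-\vh\vx^\dagger$, the assumptions of Lemma~\ref{lem:sums} hold, and
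\begin{equation}
\mY-\mA\vh\,\vx'^\dagger=\mA\mZ\mO-\mA\vh\,\mat d^\dagger .
\end{equation}
The matrix $\mA$ does not depend on $\vh$.
Substituting $\mA\vh$ for the channel vector in the integral that defines $p(\mY|\vx')$ therefore gives
\begin{equation}\label{eq:ratio}
\frac{p(\mY|\vx')}{p(\mY|\vx)}=\E\bigg[\e^{\|\vh\|^2-\|\mA\vh\|^2}\,\frac{p_Z(\mA\mZ\mO-\mA\vh\,\mat d^\dagger)}{p_Z(\mZ)}\,\bigg|\,\vx,\mY\bigg].
\end{equation}
We have $p_Z(\mA\mZ\mO)=p_Z(\mA\mZ)$.
By Lemma~\ref{lem:dens} and the Lipschitz property of $F$, the expression in brackets is at least $\e^{-V}$, where
\begin{equation}
V=c\Big(\delta\|\vh\|^2+\delta\log\frac1\delta\;\gamma\log\Big(1+\frac{\|\mZ\|^2}\gamma\Big)+\|\mZ\|\,\|\vh\|\sqrt{\varepsilon CP}+\|\vh\|^2\varepsilon CP\Big).
\end{equation}
This variable does not depend on $\vx'$.
By \eqref{eq:gam} and $CP\le\rho$, its mean is bounded by the second term on the right of \eqref{eq:conv}.

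Jensen's inequality in \eqref{eq:ratio} and integration over $\mathcal N$ give
\begin{equation}
\log\frac{p(\mY|\vx)}{q(\mY)}\le-\log{\rm Q}(\mathcal N)+\E[V|\vx,\mY].
\end{equation}
Taking expectations and using \eqref{eq:dual}, \eqref{eq:N}, and \eqref{eq:B} completes the proof.\hfill$\blacksquare$

\section{The Large-System Limit}\label{app:limit}

Let $\hat\mu$ be the eigenvalue distribution of $\mY^\dagger\mY/C$.
Let $\hat\nu$ assign to each eigenvalue the energy of $\vx$ in its eigenspace, divided by $CP$.
The input is uniform on the sphere or $\CN(\mat0,P\Id)$.
All limits of random quantities are in probability.

\emph{The measure $\nu$.}
The following computation is standard, see \cite{bgn,chen25}.
Put $\mat v=\vx/\|\vx\|$ and $\mat y=\mY\mat v/\sqrt C$.
For $\Im s>0$, let $\mat Q(s)$ be the resolvent of $\mZ(\Id-\mat v\mat v^\dagger)\mZ^\dagger/C$.
The Schur complement formula gives
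\begin{equation}\label{eq:schur}
\frac1{\mat v^\dagger(\mY^\dagger\mY/C-s)^{-1}\mat v}=-s-s\,\mat y^\dagger\mat Q(s)\mat y .
\end{equation}
Here $\mat y=(\mZ\mat v+\|\vx\|\vh)/\sqrt C$, and $\vh$ is independent of everything else.
The term of $\mat y^\dagger\mat Q\mat y$ that is quadratic in $\vh$ tends to $\theta G(s)$.
The cross terms have a conditional variance of order $P\|\mZ\|^2/(C(\Im s)^2)$, which tends to zero.
With $\vh$ set to zero, the left side of \eqref{eq:schur} tends to $1/m(s)$, because $\mat v$ is uniform and independent of $\mZ$.
The Stieltjes transform of $\hat\nu$ thus tends to $1/(1/m-\theta sG)$, which is \eqref{eq:nu}.
Since $\|\mY\|^2/C$ is bounded in probability, $\nu$ is a probability measure and $\hat\nu\to\nu$ weakly.

\emph{The score.}
The squares of the intervals \eqref{eq:grid} and the point $\{0\}$ partition $[0,\infty)$ into cells.
Choose $\delta$ such that no positive endpoint is an atom of $\nu$, which excludes only countably many values.
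Then the masses $\hat\mu_b$ and $\hat\nu_b$ of each interval converge to $\mu_b$ and $\nu_b$.
For $\kappa>1$, the same holds for $\{0\}$.
Indeed, the nonzero eigenvalues are at least $\sigma_R(\mG)^2/C$, which tends to $(1-\kappa^{-1/2})^2$.
For $\kappa\le1$, we have $\mu(\{0\})=0$.

Take a finite family of cells whose masses converge and whose complement has small $\mu$-mass.
The terms of $\Sc/C$ in this family converge.
If $a$ is the $\hat\mu$-mass of the complement, the log-sum inequality places the sum of the other terms between $a\log\big(a/(\|\vx\|^2/(CP)+\varepsilon)\big)$ and $a\log(1/\varepsilon)$.
Both bounds vanish with $a$.
Hence
\begin{equation}
\frac{\Sc}{C}\to D_{\delta,\varepsilon}=\sum_b\mu_b\log\frac{\mu_b}{\nu_b+\varepsilon\mu_b}.
\end{equation}
By data processing, $D_{\delta,\varepsilon}\le D(\mu\|\nu)$.
By the lower semicontinuity of relative entropy under weak convergence, $D_{\delta,\varepsilon}\to D(\mu\|\nu)$ as $\delta,\varepsilon\to0$.

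\emph{The capacity.}
Under (A), $\rho$ can be taken constant, so that $\Lambda=O(\log C)$.
On the sphere, $\Sc/C$ is bounded and its mean converges as well.
Divide \eqref{eq:ach} and \eqref{eq:conv} by $C$, let $R\to\infty$, and then let $\delta,\varepsilon\to0$.
This proves $\Cp_{R,C}\to D(\mu\|\nu)$.
The lower bound did not use isotropy.
Since $\Sc/C\le\log(1/\varepsilon)$ for every input, \eqref{eq:conv} also gives
\begin{equation}\label{eq:gauss}
\limsup\frac1CI(\vx;\mY)\le D(\mu\|\nu)\qquad\text{for }\vx\sim\CN(\mat0,P\Id).
\end{equation}

\emph{The density.}
Revealing $\vh$ and the interference shows that $\Cp_{R,C}\le\log(1+RP)$.
So $D(\mu\|\nu)$ is finite and equals $-\int\log\varphi\,\dd\mu$, where $\varphi$ is the density with respect to $\mu$ of the absolutely continuous part of $\nu$.
For $\mu$-almost all $\lambda>0$, Stieltjes inversion gives $\varphi=\Im m_\nu/\Im m$.
There, $\Im G=\kappa\,\Im m$ and $m\bar w=\lambda|m|^2\bar G$.
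Therefore
\begin{equation}
\Im m_\nu=\frac{\Im m-\theta\,\Im(m\bar w)}{|1-\theta w|^2}=\frac{1+\theta\kappa\lambda|m|^2}{|1-\theta w|^2}\;\Im m .
\end{equation}
For $\kappa>1$, the atom follows from $\nu(\{0\})=\lim_{s\uparrow0}(-s\,m_\nu(s))$ and $w(s)\to-(1-1/\kappa)G(0)$.
This proves Theorem~\ref{thm:limit}.

\section{Semi-Blind Detection}\label{app:det}

We have $\varphi>0$ almost everywhere, $\int\varphi\,\dd\mu\le1$, and $\log\varphi\in L^1(\mu)$.
The left side of \eqref{eq:E} decreases from $1/f$ to zero as a function of $\Er$.
So $\Er(f)$ exists, is continuous, and is at most one by Jensen's inequality.

\emph{The integral.}
Identity \eqref{eq:area} is a known property of the S-transform \cite{haagerup}, and we include the short proof.
With $u=(1-f)\Er(f)/f$, equation \eqref{eq:E} reads $f=\int\varphi/(\varphi+u)\,\dd\mu$.
Consider
\begin{equation}
\Psi(f)=\int\log(\varphi+u)\,\dd\mu-(1-f)\log u+f\log f+(1-f)\log(1-f).
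\end{equation}
Its partial derivative in $u$ vanishes, so that $\Psi'(f)=\log\Er(f)$.
As $f\to0$, we have $u\to\infty$ and $f\le1/u$, whence $\Psi\to0$.
As $f\to1$, we have $u\to0$.
Then $(1-f)\log(1/u)=\int u\log(1/u)/(\varphi+u)\,\dd\mu\to0$, because the integrand is dominated by $1+|\log\varphi|$.
Hence $\Psi\to\int\log\varphi\,\dd\mu$, which proves \eqref{eq:area}.

\emph{The detector.}
Fix a finite partition into intervals with $\mu_b>0$ whose interior endpoints are not atoms of $\nu$.
Let $\varphi_b=\nu_b/\mu_b$ and $t=\lceil fC\rceil$.
The joint law of $\vx$ and the projectors is unitarily invariant.
Given the ranks, the projectors are thus Haar distributed, and
\begin{equation}
\frac1P\,\E\big[\vx\vx^\dagger\big|(\mP_b)_b\big]=\sum_b\frac{C}{n_b}\,\E\big[\hat\nu_b\big|(n_b)_b\big]\,\mP_b .
\end{equation}
On the event that all $n_b\ge\mu_bC/2$, the coefficients converge to $\varphi_b$ in mean.
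The complementary event contributes a vanishing error.

The error of \eqref{eq:det} is $\mat a^\dagger\vx$, where $\mat a$ is a function of the projectors and
\begin{equation}\label{eq:corner}
\mat a^\dagger\mat\Phi\mat a=\frac1{\big[\mat\Phi_{1:t+1,1:t+1}^{-1}\big]_{t+1,t+1}}\le\max_b\varphi_b .
\end{equation}
In particular, $\|\mat a\|$ is bounded.
The mean-square error divided by $P$ therefore differs from the mean of \eqref{eq:corner} by $o(1)$.

The corner $\mat\Phi_{1:t+1,1:t+1}$ is itself unitarily invariant, with eigenvalues between $\min_b\varphi_b$ and $\max_b\varphi_b$.
So a diagonal entry of its inverse is asymptotically equal to the normalized trace of the inverse.
The limiting spectrum of the corner has the R-transform ${\rm R}(f\,\cdot)$, where ${\rm R}$ is the R-transform of the law $\sum_b\mu_b\delta_{\varphi_b}$ \cite[Theorem~14.10]{nica}.
Hence \eqref{eq:corner} tends to a number $\Er'$ with ${\rm R}(-f/\Er')=\Er'$.
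By the definition of the R-transform, this says $\sum_b\mu_b\Er'/(f\varphi_b+(1-f)\Er')=1$.
That is equivalent to \eqref{eq:E} with $\varphi$ replaced by the step function $\varphi_b$.

Now refine the partition.
If $\kappa>1$, give the atom at zero an interval of its own that contains no other mass of $\mu$ or $\nu$.
Elsewhere use a fine grid, and merge its $\mu$-null intervals with neighboring intervals of positive continuous mass.
The intervals shrink around every point where the density of $\mu$ is positive.
By Lebesgue's differentiation theorem, the step functions tend to $\varphi$ almost everywhere.
By bounded convergence in \eqref{eq:E}, $\Er'\to\Er(f)$.

\emph{Optimality.}
Let $M_t\le1$ be the minimum mean-square error of $x_{t+1}$ given $\mY$ and $\vx_{1:t}$, divided by $P$.
We have shown that $\limsup M_{\lceil fC\rceil}\le\Er(f)$ for every $f$.
The model is invariant under permutations of the symbols, so $M_t$ is nonincreasing in $t$.
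The chain rule and the Gaussian bound on entropy give
\begin{equation}\label{eq:chain}
I(\vx;\mY)\ge-\sum_{t=0}^{C-1}\log M_t .
\end{equation}
Suppose that $M_{\lceil f_0C\rceil}\le\Er(f_0)-\eta$ along a subsequence, with $\eta>0$.
By monotonicity and continuity, $M_{\lceil fC\rceil}\le\Er(f)-\eta/2$ along it for all $f$ in an interval to the right of $f_0$.
Fatou's lemma in \eqref{eq:chain} then gives $\liminf I(\vx;\mY)/C>-\int_0^1\log\Er=\Cp$ along the subsequence.
This contradicts \eqref{eq:gauss} and proves Theorem~\ref{thm:det}.
The same entropy bound and Fatou's lemma, applied to the errors of \eqref{eq:det}, prove the remark on scalar channels after the theorem.

\section{Subspace Projection}\label{app:proj}

\emph{Part (a).}
Let $\tilde{\mY}$ be the retained part of the singular value decomposition.
Define the score as before, with all discarded directions of $\CC^C$ forming a single group.
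It is a function of $\vx$ and $\tilde{\mY}$, and Appendix~\ref{app:ach} applies without change.

For the converse, let
\begin{equation}
\ell(\vx')=\E_q\bigg[\frac{p(\mY|\vx')}{q(\mY)}\,\bigg|\,\tilde{\mY}\bigg]
\end{equation}
be the likelihood ratio of $\tilde{\mY}$.
Then $\int\ell\,\dd{\rm Q}=1$ and $I(\vx;\tilde{\mY})\le\E\log\ell(\vx)$.
Under $q$ and given $\tilde{\mY}$, the law of $\mY$ is invariant under rotations of the discarded subspace.
So $\ell$ is invariant under these rotations.

Given $\vx'\in\mathcal N$, we may therefore assume that its discarded component is aligned with that of $\vx$.
The matrix $\mO$ in Appendix~\ref{app:conv} can then be taken as the identity on the discarded subspace, and the bound on \eqref{eq:ratio} remains valid.
Since
\begin{equation}
\frac{\ell(\vx')}{\ell(\vx)}=\E\bigg[\frac{p(\mY|\vx')}{p(\mY|\vx)}\,\bigg|\,\vx,\tilde{\mY}\bigg]\ge\exp\big(-\E[V|\vx,\tilde{\mY}]\big),
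\end{equation}
Proposition~\ref{prop:conv} holds for $\tilde{\mY}$ with the new score.
Appendix~\ref{app:limit}, with $[0,s_0)$ as one cell, gives \eqref{eq:proj}.

\emph{Part (b), capacity.}
In this part, constants depend only on $\kappa$, $\beta$, $\beta'$, and $c_0$.
By the limits of the extreme singular values of Gaussian matrices \cite{bai}, $\|\mat W\|/\sqrt C\to1+\kappa^{-1/2}$.
Likewise, the $N$ nonzero singular values of $\mat H_{\rm I}\mat X_{\rm I}/\sqrt C$ are asymptotically at least $\sqrt{c_0\theta}\,(1-\sqrt\beta)(1-\sqrt{\beta/\kappa})$.
By Weyl's inequality, there are constants $s_1>0$ and $s_2>(1+\kappa^{-1/2})^2$ such that, for large $\theta$,
\begin{equation}
\mu([0,s_2))=1-\beta/\kappa,\qquad\mu([\theta s_1,\infty))=\beta/\kappa .
\end{equation}

Let $\mP$ be the spectral projector for $[0,s_2)$, and let $\mat P$ project onto the orthogonal complement of the range of $\mat H_{\rm I}$.
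From $\mat P\vh\,\vx^\dagger\mP=\mat P\mY\mP-\mat P\mat W\mP$, we get $\|\mat P\vh\|\,\|\mP\vx\|\le2\sqrt{Cs_2}$ with probability tending to one.
Since $\|\mat P\vh\|^2/R\to1-\beta$, it follows that $\nu([0,s_2))\le4s_2/(\theta(1-\beta))$.
Data processing with the two cells $[0,s_2)$ and $[s_2,\infty)$ gives
\begin{equation}
\Cp\ge\Big(1-\frac\beta\kappa\Big)\log\frac{\theta(1-\beta)}{4s_2}-\log2 .
\end{equation}

\emph{Part (b), projection.}
We first show that $\theta|w(\lambda)|$ is bounded for $\lambda\ge\theta s_1$ with $\Im G(\lambda)>0$.
We may assume $\theta|w|\ge2/c_0$.
Then $|tw/(1-tw)|\le2$ on the support of ${\rm P}_I$, and \eqref{eq:fp} holds at $s=\lambda$ by continuity.
It can be written as $\lambda G+1=b-aw$ with the real numbers
\begin{equation}
a=1+\beta\int\frac{t\,\dd{\rm P}_I(t)}{|1-tw|^2}\ge1,\qquad
b=\beta\int\frac{|tw|^2\,\dd{\rm P}_I(t)}{|1-tw|^2}\in[0,4\beta].
\end{equation}
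In particular, $\Im w\ne0$.
By \eqref{eq:w},
\begin{equation}\label{eq:curve}
\kappa\lambda w=(aw+\kappa-b)(aw+1-b).
\end{equation}
Dividing by $w$ and taking imaginary parts gives $a^2|w|^2=(\kappa-b)(1-b)$.
So $aw$ is bounded, and by \eqref{eq:curve} so is $\lambda|w|$.
As $\lambda\ge\theta s_1$, the claim follows.
By \eqref{eq:phi}, $\varphi\ge(1+\theta|w|)^{-2}\ge\varphi_0$ almost everywhere on $[\theta s_1,\infty)$, for a constant $\varphi_0\in(0,1]$.

Choose $s_0$, not an atom of $\nu$, with $\beta'<\kappa\,\mu([s_0,\infty))<(\beta+\beta')/2$.
Then $s_0>\theta s_1$ and $\nu([0,s_0))\ge\varphi_0(\beta-\beta')/(2\kappa)$.
Hence \eqref{eq:proj} is bounded uniformly in $\theta$.

Finally, consider the receiver that keeps both the eigenvalues above $s_0$ and the $\lceil\beta'R\rceil$ strongest ones.
It is at least as good as the receiver in (b), and the converse of part (a) applies to it verbatim.
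With probability tending to one, it keeps exactly the eigenvalues above $s_0$.
Because $\Sc/C\le\log(1/\varepsilon)$, the exceptional event does not affect the limit.
Its capacity is therefore asymptotically at most \eqref{eq:proj}, which proves Theorem~\ref{thm:proj}.

\end{document}
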